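\documentclass{article}
\usepackage[margin=1.125in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bJ}{\mathbf{J}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}
\newcommand{\had}{\circ}\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\Risk}{\mathsf{Risk}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
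\newtheorem{question}[theorem]{Question}
\newtheorem{example}{Example}

\title{Weighted matrix completion with arbitrary weights\\ and arbitrary sampling patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider noisy matrix completion from a fixed set of entries, with error measured in a weighted Frobenius norm. Foucart, Needell, Pathak, Plan and Wootters gave efficient algorithms for weight matrices of rank one. We remove this restriction from both of their general upper bounds. For matrices of bounded max-norm, we replace their spectral parameters by the value $\Phi$ of a semidefinite program and prove a converse for every pattern, every weight matrix and every noise level. Reweighted least squares has normalized squared error at most $4\Phi$, while no estimator does better than a constant times $\Phi^2/\log\log d$. The $\log\log d$ is absent for rank-one weights. Both exponents occur, and an efficient estimator that narrowed this quadratic gap would solve a planted submatrix problem on which low-degree tests fail. For matrices of exactly low rank, we obtain a bound for arbitrary weights that is a product of two spectral parameters.
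\end{abstract}

\section{Introduction}
In \emph{matrix completion} one sees noisy entries of a $d_1\times d_2$ matrix $\bM$ on a set $\Omega$ and must estimate $\bM$, knowing that it has low rank or approximately low rank. There is a detailed theory for random $\Omega$; see, for example, \cite{NW,Klopp,CZ,Hariri}. Often, however, $\Omega$ is simply given. Parts of $\bM$ may then be out of reach, and it is natural to measure the error of an estimate $\hat\bM$ by $\sum_{i,j}W_{ij}(\hat M_{ij}-M_{ij})^2$, where the weights $W_{ij}\geq0$ say which entries matter.

Foucart, Needell, Pathak, Plan and Wootters \cite{FNPPW} proved two general bounds on this error, one for bounded matrices of rank $r$ and one for matrices of bounded max-norm. Both require $\bW$ to have rank one, and both depend on a spectral distance $\lambda$ between $\bW$ and the pattern. Those authors pose the problem for general weights in their Question~2. They then specialize to rank one in order to obtain efficiency, tolerance to noise and lower bounds. Their lower bounds cover two families of patterns, and they leave the true dependence on $\lambda$ open. We return to the general problem.

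\begin{question}\label{q:main}
For an arbitrary pattern and arbitrary weights, can we compute how small the weighted error can be made? How close to this optimum can an efficient algorithm come?
\end{question}

\subsection{Background and motivation}
Rank-one weights assign an importance to each row and to each column separately. They cannot single out a band around the diagonal, a union of diagonal blocks, or a sparse list of test entries. This is one reason to allow more general weights.

A second difficulty is present even for uniform weights. Additional observations never make estimation harder, but they can make $\lambda$ large (Example~\ref{ex:large}). A small $\lambda$ therefore certifies that recovery is possible, while a large $\lambda$ need not indicate any obstruction. We would like a computable parameter that is informative in both directions.

\subsection{Our results}
Our main result, Theorem~\ref{thm:main}, provides such a parameter $\Phi$ for the max-norm ball. It is the best tradeoff, over all ways of reweighting the observed entries, between resembling $\bW$ and averaging out the noise. The resulting upper bound contains the max-norm bound of \cite{FNPPW}, holds in expectation without a logarithmic factor, and can be arbitrarily smaller. The principal new step is the converse, which turns a solution of the dual program into a prior on which every estimator has large error. It follows that one polynomial-time method comes within a square root of the minimax risk on every instance, up to a factor $O(\sqrt{\log\log(d_1+d_2)})$.

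Theorem~\ref{thm:rankinformal} extends the rank-$r$ bound of \cite{FNPPW} to arbitrary weights. For this class we give a sharpness example, but not a converse for every instance.

We examine the quadratic gap in two case studies.
\begin{itemize}
\item When the pattern is regular and resembles the weights, $\Phi$ gives the minimax risk up to constants.
\item For certain sparse weights, the minimax risk is about $\Phi^2$. On these instances we also give evidence, by reduction from a planted problem, that no efficient estimator can improve on the square root.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:results} states the results, and Section~\ref{sec:related} compares them with earlier work. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. The case studies occupy Sections~\ref{sec:tight} and~\ref{sec:loose}.

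\section{Set-up and Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $D=d_1+d_2$. We write $\had$ for the entrywise product, $\bX^{(t)}$ for an entrywise power, and $\bJ$ for the all-ones matrix. Inequalities between matrices are entrywise. For a set $E$ of positions, $\ind{E}$ is its indicator matrix and $\bX_E=\ind{E}\had\bX$. For $\bH\geq0$ put
\[
\|\bX\|_{\bH}^2=\sum_{i,j}H_{ij}X_{ij}^2,\qquad \bH(E)=\sum_{(i,j)\in E}H_{ij}.
\]
The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The largest absolute entry is $\|\cdot\|_\infty$, and the largest Euclidean norm of a row is $\|\cdot\|_{2,\infty}$. The max-norm is
\[
\mx{\bX}=\min\{\|\mathbf U\|_{2,\infty}\|\mathbf V\|_{2,\infty}:\bX=\mathbf U\mathbf V^T\}.
\]
A set of positions is \emph{block diagonal} if it is a union of rectangles $S\times T$, no two of which share a row or a column. The letter $C$ and the symbol $\lesssim$ involve only absolute constants.

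\subsection{Formal set-up}
\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Problem:} \textsc{Matrix Completion with Arbitrary Weights}

\medskip
\textbf{Given:} a pattern $\Omega\subseteq[d_1]\times[d_2]$, a matrix $\bW\geq0$ whose entries sum to one, a radius $R>0$ and a noise level $\sigma>0$.

\medskip
\textbf{Observed:} $\bY_\Omega$, where $\bY=\bM+\bZ$, the $Z_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\mx{\bM}\leq R$.

\medskip
\textbf{Goal:} compute in polynomial time an estimate $\hat\bM$ for which $\|\hat\bM-\bM\|_{\bW}^2$ is small.
}}
\end{center}
A matrix of rank at most $r$ with $\|\bM\|_\infty\leq\beta$ satisfies the constraint with $R=\beta\sqrt r$. Following \cite{FNPPW}, we think of the whole ball as the approximately rank-$r$ matrices. We write
\[
\tau=\sigma/R,\qquad \Risk=\inf_{\hat\bM}\ \sup_{\mx{\bM}\leq R}\EE\|\hat\bM-\bM\|_{\bW}^2,
\]
where the infimum is over all estimators, efficient or not.

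\begin{remark}[Conventions]
We assume that no row or column of $\bW$ vanishes. Such rows and columns can be deleted without changing $\Risk$, since a matrix can be padded with zeros. Our algorithms solve semidefinite programs, and we suppress the arbitrarily small additive error of a polynomial-time solver.
\end{remark}

\subsection{Useful theorems}
We use the following standard properties of the max-norm \cite{LMSS,LSS}.

\begin{theorem}\label{thm:facts}
For all matrices $\bX,\bB$ of the same size:
\begin{enumerate}
\item[(a)] $\|\bX\|_\infty\leq\mx{\bX}\leq\|\bX\|_{2,\infty}$ and $\mx{\bX}\leq\sqrt{\operatorname{rank}\bX}\,\|\bX\|_\infty$.
\item[(b)] $\|\bX\had\bB\|_\bullet\leq\mx{\bX}\|\bB\|_\bullet$, where $\|\cdot\|_\bullet$ is the operator norm, the nuclear norm or the max-norm.
\item[(c)] $\mx{\ind{E}}\leq1$ if $E$ is block diagonal.
\item[(d)] (Grothendieck's inequality.) If $\mx{\bX}\leq1$, then $\bX$ is a convex combination of matrices $2ab^T$ with $a\in\{\pm1\}^{d_1}$ and $b\in\{\pm1\}^{d_2}$.
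\end{enumerate}
\end{theorem}

Part (a) of the next theorem is a case of \cite[Theorem~1.5]{Tropp}. For the other parts see \cite{Ver}.

\begin{theorem}\label{thm:gauss}
Let $\bZ$ be as above.
\begin{enumerate}
\item[(a)] If all rows and columns of $\bG$ have Euclidean norm at most $\mu$, then $\|\bG\had\bZ\|\leq2\sigma\mu\sqrt{\log D}$ with probability at least $1-1/D$.
\item[(b)] (Sudakov--Fernique.) If finite centered Gaussian families satisfy $\EE(U_s-U_t)^2\leq\EE(V_s-V_t)^2$ for all $s,t$, then $\EE\max_tU_t\leq\EE\max_tV_t$.
\item[(c)] If $f$ is $\ell$-Lipschitz in the Frobenius norm, then $f(\bZ)\leq\EE f(\bZ)+\sigma\ell\sqrt{2x}$ with probability at least $1-e^{-x}$.
\end{enumerate}
\end{theorem}

\section{Results}\label{sec:results}
\subsection{General Results}
A \emph{reweighting} is a matrix $\bH\geq0$ supported on $\Omega$. Let $w$ and $u$ be the vectors of row sums and column sums of $\bW$, and let $\bP=wu^T$. Then $\bP=\bW$ exactly when $\bW$ has rank one. For $\bB\in\{\bW,\bP\}$ define
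\begin{align*}
\lambda(\bB,\bH)&=\|\bP^{(-1/2)}\had(\bB-\bH)\|,\\
\mu(\bH)&=\text{the largest Euclidean norm of a row or column of }\bP^{(-1/2)}\had\bH,\\
\theta(\bB,\bH)&=R\,\lambda(\bB,\bH)+2\sigma\mu(\bH)\sqrt{\log D}.
\end{align*}
The general upper bounds of \cite[Section~5]{FNPPW} concern rank-one $\bW$ and the reweightings $\bH=\ind{\Omega}/m$ with $m>0$. The weight matrix there is $m\bW$, and the parameters $\lambda,\mu$ there are $\sqrt m$ times ours. With $\theta=\theta(\bW,\ind{\Omega}/m)$, those bounds say that with probability at least $1-1/D$,
\begin{equation}\label{eq:old}
\|\hat\bM-\bM\|_{\bW}^2\leq8r\theta^2\quad\text{(rank $r$)},\qquad
\|\hat\bM-\bM\|_{\bW}^2\lesssim R\theta\quad\text{(max-norm ball)}.
\end{equation}
For general weights, the square in the first bound becomes a product.

\begin{theorem}[Rank-$r$ matrices, informal]\label{thm:rankinformal}
Let $\Omega$ and $\bW$ be arbitrary, let $R=\beta\sqrt r$, and let $\bH_0,\bH_1$ be reweightings. There is a polynomial-time estimator such that, with probability at least $1-2/D$, every $\bM$ of rank at most $r$ with $\|\bM\|_\infty\leq\beta$ satisfies
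\[
\|\hat\bM-\bM\|_{\bW}^2\leq16\,r\,\theta(\bP,\bH_0)\,\theta(\bW,\bH_1).
\]
\end{theorem}

Taking $\bW=\bP$ and $\bH_0=\bH_1=\ind{\Omega}/m$ recovers the first bound in \eqref{eq:old} within a factor of two. The formal statement is Theorem~\ref{thm:rank}.

For the max-norm ball we use smaller parameters. Let $\mathcal Q=\{\bQ\geq0:\mx{\bQ}\leq1\}$. For a reweighting $\bH$ and $t>0$, set
\[
\delta(\bH)=\max_{\bQ\in\mathcal Q}\ip{\bW-\bH}{\bQ},\qquad
\nu(\bH)=\sum_i\Big(\sum_jH_{ij}^2\Big)^{1/2}+\sum_j\Big(\sum_iH_{ij}^2\Big)^{1/2},
\]
\begin{equation}\label{eq:phi}
\Phi(t)=\min_{\bH}\ \{\delta(\bH)+t\,\nu(\bH)\}.
\end{equation}
The minimum exists because $\delta\geq0$ and $\nu$ is a norm. We have $0\leq\Phi\leq1$, and enlarging $\Omega$ cannot increase $\Phi$. Finally, put
\begin{equation}\label{eq:kappa}
L=\lfloor\log_2D\rfloor+1,\qquad\kappa=2\lceil\log_2(2L)\rceil=O(\log\log D).
\end{equation}

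\begin{theorem}[Main theorem]\label{thm:main}
Let $\Omega,\bW,R,\sigma$ be arbitrary. Let $\bH$ attain $\Phi(\tau)$, and let $\hat\bM$ minimize $\|\bX-\bY\|_{\bH}$ subject to $\mx{\bX}\leq R$. Then
\[
\frac{R^2\,\Phi(\tau)^2}{60\,\kappa}\ \leq\ \Risk\ \leq\ \sup_{\mx{\bM}\leq R}\EE\|\hat\bM-\bM\|_{\bW}^2\ \leq\ 4R^2\,\Phi(\tau).
\]
In particular, the expected squared error of $\hat\bM$ is at most $31R\sqrt{\kappa\,\Risk}$. One may replace $\kappa$ by $200$ if $\bW$ has rank one, or if $d_1\geq d_2$ and all rows of $\bW$ have the same sum. Moreover, every reweighting $\bH'$ satisfies
\[
\Phi(\tau)\leq\lambda(\bW,\bH')+2\tau\mu(\bH').
\]
\end{theorem}

The theorem combines Theorem~\ref{thm:upper}, Lemma~\ref{lem:compare} and Theorem~\ref{thm:lower}. Its last assertion gives the second bound in \eqref{eq:old}, in expectation, for all weights and without the factor $\sqrt{\log D}$. Because the constants do not depend on the dimensions for rank-one weights, we also get an exact criterion for consistency.

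\begin{corollary}\label{cor:consistent}
Fix $R$, and consider any sequence of dimensions, patterns, noise levels and rank-one weights. Then $\Risk\to0$ if and only if $\Phi(\tau)\to0$. In that case the error of the estimator in Theorem~\ref{thm:main} also tends to zero.
\end{corollary}

\begin{remark}[Computing the parameters]
By duality, $\delta(\bH)=\min\{\|\bB\|_{\max^*}:\bB\geq\bW-\bH\}$, and the dual norm $\|\cdot\|_{\max^*}$ has a semidefinite representation. So \eqref{eq:phi} is a semidefinite program of polynomial size. It is jointly convex in $\bW$ and $\bH$, which also allows one to search efficiently for weights suited to a given pattern. Minimizing $\theta(\bP,\cdot)$ or $\theta(\bW,\cdot)$ is likewise a semidefinite program. These programs cost more than the single singular value decomposition used in \cite{FNPPW} for rank-$r$ matrices.
\end{remark}

\subsection{Case study: when the upper bound is tight}
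Suppose that each row and column contains $k$ observations, with $k^{-1/2}\leq\tau\leq k^{1/2}$, and that $\bW$ is spectrally close to the uniform distribution on $\Omega$. Theorem~\ref{thm:regular} shows that $\Risk$ and $R^2\Phi(\tau)$ are both of order $\sigma R/\sqrt k$. No spectral gap is needed.

\subsection{Case study: when the lower bound is tight}
Suppose instead that every entry is observed, that $\sigma$ and $R$ are constants, and that $\bW$ is supported on about $\sqrt D$ random entries per row. Theorem~\ref{thm:gap} shows that $\Phi(\tau)$ is about $D^{-1/4}$ and $\Risk$ is about $D^{-1/2}$. Thus the square in Theorem~\ref{thm:main} cannot be replaced by a smaller power.

A different efficient estimator might still do better. Theorem~\ref{thm:hard} shows that a polynomial-time guarantee of order $\Risk^{1/2+\eps}$ would allow one to detect a planted submatrix of side $n^{1/2-\gamma}$ in an $n\times n$ model where low-degree tests fail. If that detection problem is hard, the square root is optimal among efficient estimators. We do not derive its hardness from the planted clique conjecture.

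\section{Related Work}\label{sec:related}
\subsection{Deterministic matrix completion}
Besides \cite{FNPPW}, the closest works are those of Heiman, Schechtman and Shraibman \cite{HSS} and Lee and Shraibman \cite{LS}. They allow general weights and bound the error of max-norm interpolation by a discrepancy between the weights and a matrix supported on $\Omega$. The idea of applying this discrepancy to the entrywise square of the error is theirs, and $\delta$ is a one-sided version of their parameter. Those bounds do not average out random noise and have no converse for individual instances. A related operator-norm discrepancy is used for offline reinforcement learning in \cite{XYC}.

Chatterjee \cite{Chat} characterized the sequences of patterns that permit stable recovery of bounded low-rank matrices. These patterns are necessarily dense, and he asked for a non-asymptotic theory that covers sparse ones. Theorem~\ref{thm:main} and Corollary~\ref{cor:consistent} give such a theory for Gaussian noise, with bounded max-norm in place of bounded rank. Lee, Mazumder, Song and Honorio \cite{LMSH} give sufficient graph conditions for unweighted recovery. Chen, Xi and Yu \cite{CXY} prove matching entrywise bounds on arbitrary patterns for additive matrices, and on sufficiently dense patterns for rank-one matrices.

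\subsection{Reweighting and biased samples}
For randomly sampled entries, max-norm least squares is analyzed in \cite{FS,CZ}, and nuclear-norm methods in \cite{NW,Klopp}. Normalizing the nuclear norm by the row and column marginals is studied in \cite{NW,FSSS}. Cheng and Ge \cite{CG} reweight a semi-random pattern so that it resembles the uniform one. Wang, Wong, Mao and Chan \cite{WWMC} choose weights that balance spectral discrepancy against variance, and then run max-norm constrained least squares. Our estimators follow this design, and the Hadamard product estimate in the second stage of Theorem~\ref{thm:rank} is of the kind they use. Their guarantees concern independent sampling and unweighted error.

Turning the dual of a risk bound into a prior is the method by which Juditsky and Nemirovski \cite{JN} prove near-optimality of linear estimators on intersections of ellipsoids. Our construction is different. It relies on the max-norm ball being closed under entrywise products, so that a dual variable standing for a \emph{squared error} can itself serve as a \emph{signal}.

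\section{General Upper Bounds}\label{sec:upper}
Both upper bounds start from the optimality condition for least squares.

\begin{lemma}\label{lem:ls}
Let $\bH$ be a reweighting, and let $\hat\bM$ minimize $\|\bX-\bY\|_{\bH}$ over a compact convex set that contains $\bM$. Then $\bD=\hat\bM-\bM$ satisfies
\[
\|\bD\|_{\bH}^2\leq\ip{\bH\had\bZ}{\bD},\qquad
\|\bD\|_{\bW}^2\leq\ip{\bH\had\bZ}{\bD}+\ip{\bW-\bH}{\bD\had\bD}.
\]
\end{lemma}
\begin{proof}
Optimality gives $\ip{\bH\had(\hat\bM-\bY)}{\bM-\hat\bM}\geq0$. Since $\hat\bM-\bY=\bD-\bZ$, this is the first inequality. Add $\ip{\bW-\bH}{\bD\had\bD}$ to both sides to get the second.
\end{proof}

\subsection{Bounds for rank-$r$ matrices}
The proof in \cite{FNPPW} uses the fact that $\bW^{(1/2)}\had\bM$ has low rank, which fails for general weights. We apply their debiased projection with $\bP$ in place of $\bW$, and use it only to confine $\bM$ to a small nuclear-norm ball. We then refit inside that ball.

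\begin{theorem}[Upper bound for rank-$r$ matrices]\label{thm:rank}
Let $R=\beta\sqrt r$, let $\bH_0,\bH_1$ be reweightings, and put $\theta_0=\theta(\bP,\bH_0)$ and $\theta_1=\theta(\bW,\bH_1)$. Let $\bN_0$ be the rank-$r$ truncated singular value decomposition of $\bP^{(-1/2)}\had\bH_0\had\bY$. Let $\hat\bM$ minimize $\|\bX-\bY\|_{\bH_1}$ subject to
\[
\mx{\bX}\leq R,\qquad\|\bP^{(1/2)}\had\bX-\bN_0\|_*\leq4r\theta_0,
\]
with $\hat\bM=0$ if these constraints are infeasible. With probability at least $1-2/D$, simultaneously for all $\bM$ of rank at most $r$ with $\|\bM\|_\infty\leq\beta$,
\[
\|\hat\bM-\bM\|_{\bW}^2\leq4\theta_1\min\{4r\theta_0,\,R\}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:gauss}(a), with probability at least $1-2/D$,
\begin{equation}\label{eq:noise}
\|\bP^{(-1/2)}\had\bH_l\had\bZ\|\leq2\sigma\mu(\bH_l)\sqrt{\log D}\qquad(l=0,1).
\end{equation}
This event does not involve $\bM$, and we work on it. The matrix $\bN=\bP^{(1/2)}\had\bM$ has rank at most $r$, and
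\[
\bP^{(-1/2)}\had\bH_0\had\bY-\bN=\bM\had\bP^{(-1/2)}\had(\bH_0-\bP)+\bP^{(-1/2)}\had\bH_0\had\bZ.
\]
By Theorem~\ref{thm:facts}(a,b) and \eqref{eq:noise}, the right side has operator norm at most $\theta_0$. Since $\bN_0$ is a best approximation of rank at most $r$, we get $\|\bN_0-\bN\|\leq2\theta_0$. This difference has rank at most $2r$, so $\|\bN_0-\bN\|_*\leq4r\theta_0$. Thus $\bM$ is feasible.

Let $\bD=\hat\bM-\bM$ and $\rho=\|\bP^{(1/2)}\had\bD\|_*$. Feasibility of both matrices gives $\mx{\bD}\leq2R$ and $\rho\leq8r\theta_0$. Also $\rho\leq2R$ by Theorem~\ref{thm:facts}(b), because $\|\bP^{(1/2)}\|_*=1$. Duality of the operator and nuclear norms yields
\begin{align*}
\ip{\bH_1\had\bZ}{\bD}&\leq2\sigma\mu(\bH_1)\sqrt{\log D}\;\rho,\\
\ip{\bW-\bH_1}{\bD\had\bD}&\leq\lambda(\bW,\bH_1)\,\|\bD\had\bP^{(1/2)}\had\bD\|_*\leq2R\,\lambda(\bW,\bH_1)\,\rho.
\end{align*}
Lemma~\ref{lem:ls} now gives $\|\bD\|_{\bW}^2\leq2\theta_1\rho$, as required.
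\end{proof}

\subsection{Bounds for approximately rank-$r$ matrices}
The noise estimate in the next proof is a Gaussian form of a bound of Gittens and Tropp \cite{GT}.

\begin{theorem}[Upper bound on the max-norm ball]\label{thm:upper}
Let $\bH$ be a reweighting, and let $\hat\bM$ minimize $\|\bX-\bY\|_{\bH}$ subject to $\mx{\bX}\leq R$. There is a random variable $\xi$, depending only on $\bH$ and $\bZ$, such that every $\bM$ with $\mx{\bM}\leq R$ satisfies
\[
\|\hat\bM-\bM\|_{\bH}^2\leq4R\xi,\qquad\|\hat\bM-\bM\|_{\bW}^2\leq4R^2\delta(\bH)+4R\xi.
\]
Moreover $\EE\xi\leq\sigma\nu(\bH)$, and $\xi\leq\sigma\nu(\bH)+\sigma\|\bH\|_F\sqrt{2x}$ with probability at least $1-e^{-x}$.
\end{theorem}
\begin{proof}
Let $\xi=\max_{a,b}\sum_{i,j}H_{ij}Z_{ij}a_ib_j$, where $a,b$ range over sign vectors. The error $\bD$ has max-norm at most $2R$, so Grothendieck's inequality gives $\ip{\bH\had\bZ}{\bD}\leq4R\xi$. By Theorem~\ref{thm:facts}(b), $\bD\had\bD/(4R^2)$ belongs to $\mathcal Q$. Both error bounds now follow from Lemma~\ref{lem:ls}.

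Let $h_i$ and $h_j'$ be the Euclidean norms of the rows and columns of $\bH$. Signs satisfy
\[
(a_ib_j-a_i'b_j')^2\leq(a_i-a_i')^2+(b_j-b_j')^2.
\]
Hence the increments of the process defining $\xi$ are dominated by those of $\sigma\sum_ig_ih_ia_i+\sigma\sum_jg_j'h_j'b_j$, where the $g_i,g_j'$ are independent standard Gaussians. Sudakov--Fernique gives $\EE\xi\leq\sigma\sqrt{2/\pi}\,\nu(\bH)$. The tail bound holds because $\xi$ is $\|\bH\|_F$-Lipschitz in $\bZ$.
\end{proof}

\begin{lemma}[Comparison with the spectral parameters]\label{lem:compare}
Every reweighting satisfies $\delta(\bH)\leq\lambda(\bW,\bH)$ and $2\|\bH\|_F\leq\nu(\bH)\leq2\mu(\bH)$.
\end{lemma}
\begin{proof}
For $\bQ\in\mathcal Q$ we have $\|\bP^{(1/2)}\had\bQ\|_*\leq1$, and so $\ip{\bW-\bH}{\bQ}\leq\lambda(\bW,\bH)$. Next, since $\sum_iw_i=\sum_ju_j=1$, Cauchy--Schwarz gives
\[
\|\bH\|_F^2\leq\Big(\sum_ih_i\Big)^2\leq\sum_i\frac{h_i^2}{w_i}=\sum_ju_j\sum_i\frac{H_{ij}^2}{P_{ij}}\leq\mu(\bH)^2.
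\]
The same holds for the columns.
\end{proof}

With $x=\log D$, these two results give $\|\hat\bM-\bM\|_{\bW}^2\lesssim R\,\theta(\bW,\bH)$ with probability at least $1-1/D$. So the second bound in \eqref{eq:old} also extends to arbitrary weights at its original confidence level.

\section{General Lower Bounds}\label{sec:lower}
The lower bound has three steps. First we show that a matrix with small observed rows yields a hard prior. Then duality supplies a matrix $\bQ$ with $\ip{\bW}{\bQ}=\Phi$, whose observed rows and columns are small only on average. Finally we cut $\bQ$ into a few pieces to which the first step applies.

\begin{lemma}\label{lem:signs}
Let $s$ be a positive integer with $s=1$ or $s\geq\tau^{-2}$. Suppose that $\mx{\bX}\leq1$, and that either every row or every column of $\bX_\Omega$ has Euclidean norm at most $s\tau$. Then
\[
\Risk\geq\frac{R^2}{e^2s}\|\bX\|_{\bW}^2.
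\]
\end{lemma}
\begin{proof}
We use an argument of Assouad type. Suppose first that a uniform sign $\eps$ is observed through $\eps v+\mathcal N(0,\sigma^2I)$, and let $f_+,f_-$ be the two densities. By Cauchy--Schwarz, the least mean squared error for estimating $\eps$ is
\begin{equation}\label{eq:bit}
\int\frac{2f_+f_-}{f_++f_-}\ \geq\ \Big(\int\sqrt{f_+f_-}\Big)^2=e^{-\|v\|_2^2/\sigma^2}.
\end{equation}

By transposition we may assume that the hypothesis concerns rows. Give each column $j$ an independent uniform label $c(j)\in[s]$. Draw independent uniform signs $\eps_{i,a}$ for $i\in[d_1]$ and $a\in[s]$, and set
\[
M_{ij}=R\,s^{-1/2}\eps_{i,c(j)}X_{ij}.
\]
The number $s^{-1/2}\eps_{i,c(j)}$ is the inner product of the unit vector $s^{-1/2}(\eps_{i,a})_a$ with the $c(j)$th coordinate vector. So $\mx{\bM}\leq R$ by Theorem~\ref{thm:facts}(b), and $\Risk$ is at least the Bayes risk of this prior.

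Reveal the labels to the estimator. Different signs then affect disjoint sets of observations. For the sign $\eps_{i,c(j)}$, the quantity $\|v\|_2^2/\sigma^2$ in \eqref{eq:bit} equals
\[
\gamma_{ij}=\frac1{s\tau^2}\sum_{j':\,(i,j')\in\Omega,\ c(j')=c(j)}X_{ij'}^2.
\]
If $s=1$, then $\gamma_{ij}\leq1$. Otherwise, the term $j'=j$ is at most one and every other term is present with probability $1/s$. Hence $\EE\gamma_{ij}\leq(1+s\tau^2)/(s\tau^2)\leq2$. By \eqref{eq:bit} and Jensen's inequality, every estimator has
\[
\EE(\hat M_{ij}-M_{ij})^2\geq\frac{R^2X_{ij}^2}{s}\,\EE e^{-\gamma_{ij}}\geq\frac{R^2X_{ij}^2}{e^2s}.
\]
This holds whether or not $(i,j)$ is observed. Multiply by $W_{ij}$ and sum.
\end{proof}

\begin{lemma}\label{lem:dual}
For every $t>0$,
\begin{equation}\label{eq:dual}
\Phi(t)=\max\{\ip{\bW}{\bQ}:\bQ\in\mathcal Q,\ \ip{\bH}{\bQ}\leq t\,\nu(\bH)\text{ for all reweightings }\bH\}.
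\end{equation}
Every feasible $\bQ$ satisfies $\|\bQ_{\Omega\cap(S\times T)}\|_F^2\leq2t^2(|S|+|T|)$ for all $S\subseteq[d_1]$ and $T\subseteq[d_2]$.
\end{lemma}
\begin{proof}
The continuous function $\ip{\bW-\bH}{\bQ}+t\nu(\bH)$ is convex in $\bH$ and affine in $\bQ$, and $\mathcal Q$ is compact and convex. Sion's minimax theorem therefore lets us exchange the two optimizations. By homogeneity, the infimum over $\bH$ is $\ip{\bW}{\bQ}$ when $\bQ$ satisfies the stated constraints and is $-\infty$ otherwise. This proves \eqref{eq:dual}.

For the last assertion, take $\bH=\bQ_{\Omega\cap(S\times T)}$. Then
\[
\|\bH\|_F^2=\ip{\bH}{\bQ}\leq t\nu(\bH)\leq t\big(\sqrt{|S|}+\sqrt{|T|}\big)\|\bH\|_F.\qedhere
\]
\end{proof}

The next lemma combines the usual peeling of low-degree vertices with the dyadic decomposition of a triangle. We need block diagonal pieces because restricting to them does not increase the max-norm.

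\begin{lemma}\label{lem:pieces}
Let $a>0$, and suppose that $\|\bQ_{\Omega\cap(S\times T)}\|_F^2\leq a(|S|+|T|)$ for all $S,T$. There is a partition $\mathcal E$ of $[d_1]\times[d_2]$ into block diagonal sets such that:
\begin{enumerate}
\item For each $E\in\mathcal E$, either every row or every column of $\bQ_{\Omega\cap E}$ has squared norm at most $4a$.
\item $\big(\sum_{E\in\mathcal E}\sqrt{\bW(E)}\big)^2\leq\kappa$.
\end{enumerate}
In the two special cases of Theorem~\ref{thm:main}, $\kappa$ may be replaced by $200$.
\end{lemma}
\begin{proof}
We delete the rows and columns of $\bQ_\Omega$ in rounds $l=0,1,\dots$. In each round, delete every row and every column whose squared norm in the current submatrix is at most $4a$. If $n$ rows and columns are present in total, their squared norms sum to at most $2an$, so at most $n/2$ survive. After $L$ rounds nothing is left.

Each round produces two classes, its rows followed by its columns. This orders all rows and columns into $2L$ classes. A row has squared norm at most $4a$ on the columns of later classes, and a column has squared norm at most $4a$ on the rows of later classes.

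Assign strictly increasing points of $[0,1)$ to the nonempty classes. Let $x_i$ and $y_j$ be the points assigned to row $i$ and column $j$; these are always distinct. For $h\geq1$, let $E_h$ consist of the pairs $(i,j)$ for which $x_i$ lies in the left half and $y_j$ in the right half of the same half-open dyadic interval of length $2^{1-h}$. Define $E_h'$ with the halves exchanged. These sets partition all positions. Each is block diagonal, with one rectangle for each dyadic interval. Item~1 holds for the rows in $E_h$ and for the columns in $E_h'$. It remains to choose the points.

\emph{General weights.} Let $b=\lceil\log_2(2L)\rceil$, and use multiples of $2^{-b}$. At most $2b=\kappa$ of the sets are nonempty, and Cauchy--Schwarz gives item~2.

\emph{Rank-one weights.} Here $\bW=wu^T$. Lay out the nonempty classes as consecutive intervals in $[0,1]$, giving each a length equal to half its $w$-mass or $u$-mass. Use the midpoints. Fix $i$, and suppose that $(i,j)\in E_h\cup E_h'$. Then $|x_i-y_j|<2^{1-h}$. The interval centered at $y_j$ does not contain $x_i$, so all of it lies within distance $2^{2-h}$ of $x_i$. These intervals have total length at most $2^{3-h}$, and thus the columns $j$ in question have total $u$-mass at most $2^{4-h}$. Averaging over $i$ gives $\bW(E_h\cup E_h')\leq2^{4-h}$. Therefore
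\[
\sum_{E\in\mathcal E}\sqrt{\bW(E)}\leq\sum_{h\geq1}\sqrt{2\cdot2^{4-h}}<14.
\]

\emph{Equal row sums and $d_1\geq d_2$.} Use a different partition, with one rectangle for each class, formed by that class and all later classes of the other type. Item~1 again holds. At most $2^{-l}D\leq2^{1-l}d_1$ rows are present at the start of round $l$. So the two rectangles from that round have total weight at most $2^{1-l}$, and $\sum_E\sqrt{\bW(E)}\leq\sum_{l\geq0}\sqrt{2^{2-l}}<7$.
\end{proof}

\begin{theorem}[Lower bound for every instance]\label{thm:lower}
For $s=1$ and for every integer $s\geq\tau^{-2}$,
\[
\Risk\geq\frac{R^2\,\Phi(s\tau)^2}{60\,\kappa\,s}.
\]
In the two special cases of Theorem~\ref{thm:main}, $\kappa$ may be replaced by $200$.
\end{theorem}
\begin{proof}
Let $\bQ$ attain \eqref{eq:dual} for $t=s\tau$, and apply Lemma~\ref{lem:pieces} with $a=2t^2$. For each $E\in\mathcal E$ we have $\mx{\bQ_E}\leq1$ by Theorem~\ref{thm:facts}(b,c). Thus $\bQ_E/\sqrt8$ satisfies the hypotheses of Lemma~\ref{lem:signs}, and
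\[
\|\bQ_E\|_{\bW}^2\leq8e^2s\,\Risk/R^2.
\]
Cauchy--Schwarz on each piece gives
\[
\Phi(s\tau)=\sum_{E\in\mathcal E}\ip{\bW}{\bQ_E}\leq\sum_{E\in\mathcal E}\sqrt{\bW(E)}\,\|\bQ_E\|_{\bW}\leq\big(8e^2\kappa s\,\Risk/R^2\big)^{1/2}.
\]
Since $8e^2<60$, the result follows.
\end{proof}

The case $s=1$ completes the proof of Theorem~\ref{thm:main}.

\section{Case study: when the upper bound is tight}\label{sec:tight}
In this section $d_1=d_2=d$, and all rows and columns of $\bW$ sum to $1/d$. A pattern is \emph{$k$-regular} if it has $k$ positions in each row and each column.

\subsection{Approximately rank-$r$ matrices}
\begin{theorem}\label{thm:regular}
Suppose that $\Omega$ is $k$-regular, that $k^{-1/2}\leq\tau\leq k^{1/2}$, and that $\|d\bW-\ind{\Omega}/k\|\leq\alpha\tau/\sqrt k$. Then
\[
\frac{\sigma R}{2e^2\sqrt k}\leq\Risk\leq4R^2\Phi(\tau)\leq4(\alpha+2)\frac{\sigma R}{\sqrt k}.
\]
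\end{theorem}
\begin{proof}
For $\bH=\ind{\Omega}/(kd)$ we have $\lambda(\bW,\bH)\leq\alpha\tau/\sqrt k$ and $\mu(\bH)=1/\sqrt k$. Theorem~\ref{thm:main} gives the upper bounds. For the lower bound, apply Lemma~\ref{lem:signs} with $\bX=\bJ$ and $s=\lceil\sqrt k/\tau\rceil$. The assumptions on $\tau$ give $\tau^{-2}\leq s\leq2\sqrt k/\tau$.
\end{proof}

This is the rate familiar from random sampling \cite{CZ}. The choice $\bW=\ind{\Omega}/|\Omega|$ has $\alpha=0$ for every regular pattern, including the circulant band of \cite[Example~1]{FNPPW}. The next example shows that the gain over \eqref{eq:old} is unbounded even for rank-one weights.

\begin{example}\label{ex:large}
Let $d$ be even and $\bW=\bJ/d^2$. Let $\Omega_0$ be a $k$-regular expander with $k\leq d/4$, meaning that $\|\bJ/d-\ind{\Omega_0}/k\|\leq C/\sqrt k$. Form $\Omega$ by adding the two diagonal blocks of side $d/2$. Using only $\Omega_0$ gives $\Phi(\tau)\lesssim(1+\tau)/\sqrt k$.

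On the other hand, $\lambda(\bW,\ind{\Omega}/m)=\|\bJ/d-c\ind{\Omega}\|$ with $c=d/m$. Testing on the constant vector shows that this is at least $1-cd$. Testing on the vector equal to $1$ on one half and $-1$ on the other shows that it is at least $c(d/2-k)\geq cd/4$. So it is at least $1/5$ for every $m$, and both bounds in \eqref{eq:old} are trivial up to constants.
\end{example}

\subsection{Exactly rank-$r$ matrices}
\begin{example}
Let $\Omega=\Omega_0\cup\Omega_1$, where $\Omega_0$ is a $k_0$-regular expander and $\Omega_1$ is any $k_1$-regular pattern. Let $\bW$ be uniform on $\Omega_1$; this matrix may have full rank. With $\bH_l=\ind{\Omega_l}/(k_ld)$, Theorem~\ref{thm:rank} gives
\[
\|\hat\bM-\bM\|_{\bW}^2\lesssim\frac{r\sigma(\beta\sqrt r+\sigma)\log D}{\sqrt{k_0k_1}}.
\]
For $k_0=k_1=k$ this decays like $1/k$, as in the rank-$r$ bound of \cite{FNPPW}, rather than like $1/\sqrt k$.
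\end{example}

\begin{example}
The product of the two spectral terms is sharp. Let $S\subset[d]$ have size $\lambda_0d$ with $0<\lambda_0\leq1/2$, and observe everything outside $S\times S$. Given $\lambda_1\in(0,1]$, let $\bW$ be constant on each of the four blocks determined by $S$, with uniform marginals and $\bW(S\times S)=\lambda_0\lambda_1$. Then $\lambda(\bP,\bP_\Omega)=\lambda_0$ and $\lambda(\bW,\bW_\Omega)=\lambda_1$. For $r=1$, the bound $16r\theta_0\theta_1$ tends to $16\beta^2\lambda_0\lambda_1$ as $\sigma\to0$. The matrices $\pm\beta\ind{S\times S}$ give identical observations, so every estimate has squared error at least $\beta^2\lambda_0\lambda_1$ on one of them.
\end{example}

\section{Case study: when the lower bound is tight}\label{sec:loose}
In this section $d_1=d_2=d=2n$, every entry is observed, $R=1$ and $\sigma=\sqrt2$. Put $p=n^{-1/4}$. Asymptotic statements refer to $n\to\infty$.

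\subsection{The square is necessary}
We need a relative deviation bound of the type proved in \cite{FS}. We include a proof of the version used here.

\begin{lemma}\label{lem:sample}
Let $\bA\in\{0,1\}^{d\times d}$ have independent entries, and let $\bH=\EE\bA$. With probability at least $1-e^{-d}$, all $\bX$ with $\mx{\bX}\leq1$ satisfy
\[
\|\bX\|_{\bA}^2\leq C\|\bX\|_{\bH}^2+Cd\log^2d.
\]
\end{lemma}
\begin{proof}
Let $\eta$ range over $2^{-1},\dots,2^{-\lceil\log_2d\rceil}$, and put $m_\eta=\lceil128\eta^{-2}\log(4d^2)\rceil$. By Theorem~\ref{thm:facts}(d), Hoeffding's inequality and a union bound over entries, each $\bX$ is entrywise within $\eta/4$ of an average $\tilde\bX$ of $m_\eta$ matrices $2ab^T$. The set $F=\{|\tilde X_{ij}|>3\eta/4\}$ satisfies
\[
\{|X_{ij}|>\eta\}\subseteq F\subseteq\{|X_{ij}|>\eta/2\},
\]
and it belongs to a fixed family of at most $4^{dm_\eta}$ sets.

For a fixed $F$ we have $\EE e^{\bA(F)}\leq e^{2\bH(F)}$. So $\bA(F)\leq2\bH(F)+3dm_\eta$ except with probability $e^{-3dm_\eta}$. This holds for all $\eta$ and all sets in the corresponding families, except with probability $\sum_\eta e^{-dm_\eta}\leq e^{-d}$. On that event, grouping the entries of $\bX$ by size gives
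\[
\|\bX\|_{\bA}^2\leq1+\sum_\eta4\eta^2\Big(2\,\bH(\{|X_{ij}|>\eta/2\})+3dm_\eta\Big)\leq43\|\bX\|_{\bH}^2+Cd\log^2d.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gap}
Let $B$ be a block diagonal set, possibly empty, whose blocks have size $K\times K$ with $K\leq\sqrt n$. Let $\bA$ have independent Bernoulli entries, with mean $p$ on $B$ and mean $p^2$ elsewhere. Let $\bW$ be uniform on the support of $\bA$. With probability $1-o(1)$, uniformly in $B$, every row and column of $\bA$ has between $\sqrt n$ and $4\sqrt n$ ones, and
\[
\Phi(\tau)\geq\tfrac12n^{-1/4},\qquad\Risk\leq Cn^{-1/2}\log^2n.
\]
\end{theorem}
\begin{proof}
The expected row and column sums lie between $2\sqrt n$ and $2\sqrt n+n^{1/4}$, so the first assertion follows from Chernoff's inequality. The matrix $\bQ=\bA/(2n^{1/4})$ then has rows of norm at most one. Hence $\bQ\in\mathcal Q$, and $\ip{\bH}{\bQ}\leq\nu(\bH)$ for every reweighting. By \eqref{eq:dual}, $\Phi(\tau)\geq\ip{\bW}{\bQ}=n^{-1/4}/2$.

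Now use Theorem~\ref{thm:upper} with $\bH=\EE\bA$. The rows and columns of $\bH$ have norm at most $p^2\sqrt{2n}+p\sqrt K\leq3$. So $\nu(\bH)\leq12n$ and $\EE\|\hat\bM-\bM\|_{\bH}^2\leq Cn$. On the event of Lemma~\ref{lem:sample}, applying that lemma to $(\hat\bM-\bM)/2$ gives $\EE\|\hat\bM-\bM\|_{\bA}^2\leq Cn\log^2n$, with the expectation taken over the noise. Divide by the number of ones in $\bA$, which is at least $2n^{3/2}$.
\end{proof}

\subsection{Efficient estimators}
The good estimator in this proof uses $B$, which may be hard to find from $\bW$ and $\bY$. To make this precise, fix $0<\gamma<1/4$, let $K=\lfloor n^{1/2-\gamma}\rfloor$, and consider the following testing problem.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Problem:} \textsc{Planted Submatrix}$(\gamma)$

\medskip
One observes pairs $(A_{ij},Y_{ij})$ for $i,j\in[n]$.

\textbf{Null:} the pairs are independent with law $\mathrm{Bernoulli}(p^2)\otimes\mathcal N(0,1)$.

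\textbf{Planted:} independent uniform $K$-element sets $S,T\subset[n]$ are drawn, and the pairs in $S\times T$ instead have law $\mathrm{Bernoulli}(p)\otimes\mathcal N(1,1)$.
}}
\end{center}
The first coordinate is a planted dense subgraph below the log-density threshold of \cite{BCCFV}. The second is a Gaussian analogue of a planted clique of size below $\sqrt n$, on the same rows and columns. The standard low-degree calculation for planted clique \cite{Hop} applies to the pair. It is evidence of hardness, not a proof of hardness.

\begin{lemma}\label{lem:lowdeg}
Let $f$ be a sum of functions, each square integrable under the null and each depending on at most $q=\lfloor(\log n)^{3/2}\rfloor$ positions. If $f$ has mean zero and variance one under the null, then its mean under the planted law is $o(1)$, uniformly in $f$.
\end{lemma}
\begin{proof}
Write the likelihood ratio at one position as $1+\phi_{ij}$. Under the null, $\phi_{ij}$ has mean zero and variance $\chi=e\big(1+\frac{1-p}{1+p}\big)-1\leq5$. The projection of the full likelihood ratio onto the centered functions in question is
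\[
\sum_{1\leq|F|\leq q}\PP(F\subseteq S\times T)\prod_{(i,j)\in F}\phi_{ij}.
\]
It suffices to show that its squared norm, $\sum_F\PP(F\subseteq S\times T)^2\chi^{|F|}$, tends to zero. If $F$ meets $v$ rows and columns in total, the probability is at most $(K/n)^v$. There are at most $(2n)^v$ choices of these rows and columns, and they span at most $v^2$ positions. The squared norm is therefore at most
\[
\sum_{v\geq2}(2n^{-2\gamma})^v\min\{6^{v^2},(6v^2)^q\}.
\]
For large $n$ the minimum is at most $n^{\gamma v}$: use its first term when $v\leq\gamma\log_6n$ and its second term otherwise. So the sum is $o(1)$.
\end{proof}

In the following reduction we hide the unknown block among many known ones, a device used for multiple planted cliques in \cite{KVWX}.

\begin{theorem}\label{thm:hard}
Let $\eps>0$. Suppose that a polynomial-time algorithm takes $(\bW,\bY)$ as input and satisfies, for every $\bW$,
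\[
\sup_{\mx{\bM}\leq1}\EE\|\hat\bM-\bM\|_{\bW}^2\leq d^{o(1)}\,\Risk^{1/2+\eps}.
\]
Then for every $0<\gamma<\min\{\eps/2,1/16\}$ there is a randomized polynomial-time test for \textsc{Planted Submatrix}$(\gamma)$ whose two error probabilities tend to zero.
\end{theorem}
\begin{proof}
Given an instance, add $n$ new rows and $n$ new columns. Within the new rows and columns choose $\lfloor n/K\rfloor$ blocks of size $K\times K$, sharing no rows or columns. Fill in all new positions independently, with the planted law on these blocks and the null law elsewhere. Then permute the rows and the columns uniformly at random. Call the result $(\bA,\bY)$. Let $B$ be the union of all the blocks, including the image $B_0$ of $S\times T$ in the planted case.

Draw a standard Gaussian matrix $\bG$ and put $\bY^\pm=\bY\pm\bG$. Conditionally on $\bA$, the blocks and the permutations, $\bY^+$ and $\bY^-$ are independent observations of $\ind{B}$ with noise variance two. Run the algorithm on $\bY^+$, with $\bW$ uniform on the support of $\bA$. (If $\bA$ has a zero row or column, take $\hat\bM=0$.) Let $F$ be the set of positions that come from the original instance and satisfy $A_{ij}=1$ and $\hat M_{ij}>1/2$. Declare ``planted'' if $F$ is nonempty and
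\[
\Theta=(2|F|)^{-1/2}\sum_{(i,j)\in F}Y^-_{ij}>\log n.
\]
Under the null, $\Theta$ is standard Gaussian given any nonempty $F$, so the test errs with probability $o(1)$.

Under the planted law, $\Theta$ is a standard Gaussian plus $|F\cap B_0|/\sqrt{2|F|}$. Let $\mathcal G$ be the event, determined by $\bA$, that the conclusions of Theorem~\ref{thm:gap} hold. It has probability $1-o(1)$. Put $V=\|\hat\bM-\ind{B}\|_{\bA}^2$, and let $V_0$ be the part of this sum that comes from $B_0$. On $\mathcal G$ the matrix $\bA$ has at most $8n^{3/2}$ ones. Since $\mx{\ind{B}}\leq1$, the assumed guarantee gives
\[
\EE[V;\mathcal G]\leq n^{5/4-\eps/2+o(1)}.
\]
Because of the random permutations, $B_0$ is uniform among the $\lfloor n/K\rfloor+1$ blocks conditionally on $(B,\bA,\bY^+,\hat\bM)$. Hence
\[
\EE[V_0;\mathcal G]\leq\frac Kn\,\EE[V;\mathcal G]\leq n^{3/4-\gamma-\eps/2+o(1)}=o(pK^2),
\]
where we used $\gamma<\eps/2$. By Markov's and Chernoff's inequalities, with probability $1-o(1)$,
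\[
V\leq n^{5/4},\qquad V_0\leq pK^2/16,\qquad\bA(B_0)\geq pK^2/2.
\]
Each position of $B_0\setminus F$ with $A_{ij}=1$ contributes at least $1/4$ to $V_0$. Each position of $F\setminus B_0$ lies outside $B$ and contributes at least $1/4$ to $V$. It follows that
\[
|F\cap B_0|\geq pK^2/4,\qquad|F|\leq K^2+4V\leq5n^{5/4}.
\]
The shift in $\Theta$ is thus at least a constant times $n^{1/8-2\gamma}$. Since $\gamma<1/16$, the test succeeds with probability $1-o(1)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BCCFV} A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC, 2010.
\bibitem{CZ} T. T. Cai and W.-X. Zhou. Matrix completion via max-norm constrained optimization. \emph{Electron. J. Stat.} 10, 2016.
\bibitem{Chat} S. Chatterjee. A deterministic theory of low rank matrix completion. arXiv:1910.01079.
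\bibitem{CXY} Y. Chen, X. Xi and C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.
\bibitem{CG} Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. COLT, 2018.
\bibitem{FNPPW} S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.
\bibitem{FSSS} R. Foygel, R. Salakhutdinov, O. Shamir and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. arXiv:1106.4251.
\bibitem{FS} R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. COLT, 2011.
\bibitem{GT} A. Gittens and J. A. Tropp. Error bounds for random matrix approximation schemes. Preprint, 2009.
\bibitem{Hariri} E. Hariri. Optimal matrix completion. arXiv:2611.40571.
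\bibitem{HSS} E. Heiman, G. Schechtman and A. Shraibman. Deterministic algorithms for matrix completion. \emph{Random Structures Algorithms} 45, 2014.
\bibitem{Hop} S. B. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem{JN} A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46, 2018.
\bibitem{Klopp} O. Klopp. Noisy low-rank matrix completion with general sampling distribution. \emph{Bernoulli} 20, 2014.
\bibitem{KVWX} P. K. Kothari, S. S. Vempala, A. S. Wein and J. Xu. Is planted coloring easier than planted clique? arXiv:2303.00252.
\bibitem{LMSH} H. Lee, R. Mazumder, Q. Song and J. Honorio. Matrix completion from general deterministic sampling patterns. arXiv:2306.02283.
\bibitem{LS} T. Lee and A. Shraibman. Matrix completion from any given set of observations. NIPS, 2013.
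\bibitem{LSS} T. Lee, A. Shraibman and R. \v{S}palek. A direct product theorem for discrepancy. CCC, 2008.
\bibitem{LMSS} N. Linial, S. Mendelson, G. Schechtman and A. Shraibman. Complexity measures of sign matrices. \emph{Combinatorica} 27, 2007.
\bibitem{NW} S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018; and S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{WWMC} J. Wang, R. K. W. Wong, X. Mao and K. C. G. Chan. Matrix completion with model-free weighting. arXiv:2106.05850.
\bibitem{XYC} X. Xi, C. L. Yu and Y. Chen. Matrix estimation for offline reinforcement learning with low-rank structure. arXiv:2305.15621.
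\end{thebibliography}
\end{document}
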